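# A Sharp Weight Threshold for Proper Efficiency in the Multiobjective Method of Centers on Quadratic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $t$ convex quadratic objectives on a bounded, strictly feasible region defined by $m$ convex quadratic inequalities. The method of centers adds an upper bound on each objective, repeated $l$ times. It computes the analytic center and shifts the bounds so that a fraction $\mu$ of their slack remains. We ask what kind of Pareto point this process selects. The exact centers converge to an efficient point, and the bounds converge at a linear rate independent of $t$. If $m_*$ constraints are active at the limit, then the limit is properly efficient whenever $l\sqrt\mu\ge m_*$. For every integer $m_*>l\sqrt\mu$ there is a problem on a polytope where properness fails for an open set of starting bounds. The threshold follows from an inequality that limits the Hölder orders of all trade-offs at the limit. A short-step version with $l\ge64m$ also reaches a properly efficient value.

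**Keywords:** analytic center, quadratic regions, shifting, multiobjective programming, proper efficiency

## 1. Introduction

An efficient point of a multiobjective problem can be a poor solution, because a tiny loss in one objective may buy a gain of a larger order of magnitude in another. Geoffrion [7] called a point *properly efficient* when these trade-offs are bounded. Minimizing a fixed positive combination of the objectives gives such a point. A method that works by shifting upper bounds has no fixed combination. Its implicit weights change at each iteration, and their ratios may diverge.

The method of centers is due to Huard [8], and Mifflin [11] studied its rate of convergence. Renegar [13] made it polynomial for linear programming, repeating the objective inequality about as many times as there are constraints. Jarre [10] treated convex quadratic programs; see also den Hertog [2]. Abhyankar, Morin and Trafalis [1] brought interior-point ideas to multiobjective linear programming. Properness is not an issue there, since every efficient point of a linear problem is proper [9]. For nonlinear problems, Fliege [5] and Fukuda, Graña Drummond and Raupp [6] developed barrier methods based on prescribed scalarizations.

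Sanchez, Oliveira and dos Santos [14], extending [4], studied how shifting a quadratic inequality and repeating it $l$ times affect proximity to the analytic center. They end with a sketch of a multiobjective method in which each of $t$ quadratic objectives has an upper bound repeated $l\ge m+t$ times. The sketch does not specify an iteration. We study the one it suggests: all bounds enter a single barrier, and each is shifted by the rule of their feasibility algorithm, which has a parameter $\mu\in(0,1)$.

With one objective, $l$ and $\mu$ do not affect the limiting value. We show that with several objectives they control the quality of the limit. At an efficient point, a loss of at most $\varepsilon$ in each objective leaves room of exact order $\varepsilon^{1/2^{d_j}}$ in objective $j$, for some integer $d_j\ge0$. The point is proper exactly when all $d_j$ vanish. Our main result is that, with exact centers, an improper limit with $m_*$ active constraints must satisfy

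$$
l\sum_{j=1}^t\left(\frac{1-\mu}{1-\mu^{1/2^{d_j}}}-1\right)<m_* .
$$

Hence $l\sqrt\mu\ge m_*$ guarantees properness, and we prove that this threshold is exact. In particular, the rule $l\ge m+t$ does not guarantee properness for any fixed $\mu$. We know of no earlier result relating the weight in a method of centers to the trade-offs at its limit.

Section 2 defines the method and the integers $d_j$. Section 3 proves the convergence rate, the inequality and its sharpness. Section 4 treats smooth convex data and approximate centers.

## 2. The Problem

Let $J=\{1,\dots,t\}$ index the objectives and $I=\{t+1,\dots,t+m\}$ the constraints. Each $f_i:\Re^n\to\Re$ is convex quadratic, with Hessian $Q_i\succeq0$, possibly zero. We wish to minimize $F=(f_j)_{j\in J}$ over

$$S=\{x: f_i(x)\le0,\ i\in I\},$$

which is assumed bounded. For $\rho\in\Re^t$ we use the convention $\rho_i=0$ for $i\in I$. Put $w_i=l>0$ for $i\in J$ and $w_i=1$ for $i\in I$, and define

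$$
S(\rho)=\{x\in S:F(x)\le\rho\},\qquad
P_l(x,\rho)=-\sum_{i\in J\cup I}w_i\ln(\rho_i-f_i(x)).
$$

We are given $\rho^0$ such that some point $\hat x$ satisfies all inequalities of $S(\rho^0)$ strictly. The Hessian of $P_l$ is positive definite, since a null direction would give a line in $S$. Fix $\mu\in(0,1)$ and put $\alpha=1-\mu$. The method is

$$
x^k=\operatorname{argmin}_xP_l(x,\rho^k),\qquad
\rho^{k+1}=\mu\rho^k+\alpha F(x^k). \tag{1}
$$

It is well defined because $x^k$ is strictly feasible for $S(\rho^{k+1})$. We write $s_i^k=\rho_i^k-f_i(x^k)>0$ for the slacks.

A point $x^*\in S$, with value $\rho^*=F(x^*)$, is *efficient* if $F=\rho^*$ throughout $S(\rho^*)$. It is *properly efficient* if, in addition, there is an $M$ such that

$$\rho_j^*-f_j(x)\le M\max_{i\in J}\,(f_i(x)-\rho_i^*)\qquad(x\in S,\ j\in J).$$

For an efficient value $\rho^*$, let $\rho^\varepsilon=\rho^*+(\varepsilon,\dots,\varepsilon)$ and

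$$\Gamma_i(\varepsilon)=\max\{\rho_i^\varepsilon-f_i(x):x\in S(\rho^\varepsilon)\}.$$

This is the largest slack of inequality $i$ after the shift. Since $S$ is compact, properness is equivalent to $\Gamma_j(\varepsilon)=O(\varepsilon)$ as $\varepsilon\downarrow0$, for all $j\in J$.

Let $A\supseteq J$ be the set of indices $i$ with $f_i=\rho_i^*$ throughout $S(\rho^*)$. By averaging, some point of $S(\rho^*)$ satisfies all the other inequalities strictly. Take this point as the origin, so that

$$f_i(x)-\rho_i^*=v_i^Tx+\tfrac12x^TQ_ix\qquad(i\in A).$$

The next lemma is a facial reduction argument (see [3]), and its upper estimates are essentially the error bound of Wang and Pang [15]. We give a proof because we also need the lower estimates and the directions $z_r$. Below, $c$ and $C$ denote positive constants that may depend on the data, but not on $\varepsilon$ or the iteration index.

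**Lemma 1.** *There are integers $d_i\ge0$, $i\in A$, with maximum $D$, such that the subspaces*

$$L_r=\{z: v_i^Tz=0,\ Q_iz=0\text{ whenever }d_i<r\}$$

*have the following properties.*

a) *For $r\le D$ there is $z_r\in L_r$ with $v_i^Tz_r=0$ if $d_i=r$ and $v_i^Tz_r<0$ if $d_i>r$.*

b) *For small $\varepsilon>0$, every $x\in S(\rho^\varepsilon)$ satisfies $\operatorname{dist}(x,L_{D+1})\le C\varepsilon^{1/2^{D+1}}$.*

c) *For small $\varepsilon>0$ and $i\in A$, we have $c\,\varepsilon^{1/2^{d_i}}\le\Gamma_i(\varepsilon)\le C\varepsilon^{1/2^{d_i}}$.*

d) *If the constraints are affine, then $\{d_j:j\in J\}=\{0,1,\dots,d\}$ for some $d$.*

*Proof.* We assign the integers in stages $r=0,1,\dots$. Let $A_r$ be the set of indices not yet assigned, suppose it is nonempty, and put

$$K_r=\{z\in L_r:v_i^Tz\le0,\ i\in A_r\}.$$

Set $d_i=r$ for those $i\in A_r$ with $v_i^Tz=0$ on all of $K_r$. A sum of suitable elements of $K_r$ gives $z_r$ as in a). At least one index is assigned. Otherwise a small positive multiple of $z_r$ would lie in $S(\rho^*)$ and satisfy the inequalities in $A_r$ strictly, contrary to the definition of $A$. So the process ends, and a) holds.

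If $d_i=r$, Farkas' lemma expresses $-v_i$, modulo $L_r^\perp$, as a nonnegative combination of the vectors indexed by $A_r$. Multiplying by $z_r$ shows that only indices assigned at stage $r$ occur. Adding these relations gives numbers $\lambda_i>0$ with

$$\sum_{d_i=r}\lambda_iv_i\in L_r^\perp. \tag{2}$$

Write $\tau=\varepsilon^{1/2^r}$ with $\varepsilon\le1$. Suppose that $\operatorname{dist}(x,L_r)=O(\tau)$ on $S(\rho^\varepsilon)$, which is trivial for $r=0$. By (2), $\sum_{d_i=r}\lambda_iv_i^Tx=O(\tau)$. Each of these indices also satisfies $v_i^Tx+\frac12x^TQ_ix\le\tau$. Therefore

$$|v_i^Tx|=O(\tau),\qquad x^TQ_ix=O(\tau)\qquad(d_i=r).$$

This gives the upper bound in c) for these indices. It also gives $\|Q_ix\|=O(\sqrt\tau)$, hence $\operatorname{dist}(x,L_{r+1})=O(\sqrt\tau)$. Induction proves b) and all the upper bounds.

For the lower bounds we construct points $u_r=O(\varepsilon^{1/2^r})$ with

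$$\rho_i^\varepsilon-f_i(u_r)\ge c\,\varepsilon^{1/2^{\min(r,d_i)}}\qquad(i\in A).$$

By convexity, $u_0=\gamma\varepsilon\hat x$ works for a small constant $\gamma>0$. Given $u_r$, put $u_{r+1}=u_r+\gamma_r\sqrt\tau\,z_r$. Functions with $d_i<r$ do not change. The others in $A$ change by

$$\gamma_r\sqrt\tau\,v_i^Tz_r+\tfrac12\gamma_r^2\tau\,z_r^TQ_iz_r+O(\tau^{3/2}).$$

Choose the constant $\gamma_r>0$ small. For small $\varepsilon$, the indices with $d_i=r$ then keep a slack of order $\tau$, and those with $d_i>r$ acquire a slack of order $\sqrt\tau$. The inequalities outside $A$ hold near the origin. Thus $u_D\in S(\rho^\varepsilon)$, which proves c).

Finally, let $r<D$. If $Q_i=0$ for all $i$ with $d_i=r$, then $z_r\in K_{r+1}$, and no index is assigned at stage $r+1$. This is impossible. With affine constraints, some objective must therefore have $d_j=r$, which proves d). ∎

By c), $d_j$ is determined by the problem and by $\rho^*$. We call it the *order* of objective $j$. An efficient point is proper if and only if all objectives have order zero.

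## 3. Results

Put

$$\omega=\frac ml,\qquad q=\frac{m+\mu l}{m+l}=1-\frac{\alpha}{1+\omega},\qquad \kappa=\frac{\min(l,1)}{lt+m}.$$

The center satisfies $\sum_iw_i\nabla f_i(x^k)/s_i^k=0$. This gives the standard identity

$$
\sum_{i\in J\cup I}w_i\,\frac{\rho_i^k-f_i(y)+\frac12(y-x^k)^TQ_i(y-x^k)}{s_i^k}=lt+m\qquad(y\in\Re^n), \tag{3}
$$

since each numerator equals $s_i^k-\nabla f_i(x^k)^T(y-x^k)$. For $y\in S(\rho^k)$ it follows that

$$
\sum_{j\in J}\frac{\rho_j^k-f_j(y)}{s_j^k}\le t+\omega,
\qquad
s_i^k\ge\kappa\,(\rho_i^k-f_i(y))\quad(i\in J\cup I). \tag{4}
$$

Used one step at a time, (4) gives the convergence factor $1-\alpha/(t+\omega)$. We first show that the dependence on $t$ can be removed: every bound converges with the factor $q$ of the single-objective method.

**Theorem 1.** *The bounds in (1) decrease to an efficient value $\rho^*$. The gaps $e_j^k=\rho_j^k-\rho_j^*$ satisfy*

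$$\frac{\mu^k}{t+\omega}\le\frac{e_j^k}{e_j^0}\le3q^k\qquad(j\in J,\ k\ge0).$$

*Proof.* We have $\rho_j^{k+1}=\rho_j^k-\alpha s_j^k$, and $f_j$ is bounded below on $S$. So the limit exists, $s_j^k\to0$, and

$$e_j^K=\alpha\sum_{k\ge K}s_j^k\ge\alpha s_j^K>0. \tag{5}$$

The set $S(\rho^*)=\bigcap_kS(\rho^k)$ is nonempty by compactness. For $y$ in this set, (4) gives $0\le\rho_j^*-f_j(y)\le s_j^k/\kappa\to0$. Hence $\rho^*$ is an efficient value.

Take $y^0\in S(\rho^*)$ and define $y^{k+1}=\mu y^k+\alpha x^k\in S$. By convexity and (1), $\rho_j^k-f_j(y^k)\ge\mu^ke_j^0$. Thus (4) gives $\sum_j\mu^ke_j^0/s_j^k\le t+\omega$. By (5), $e_j^K/\mu^K$ is the average of the numbers $s_j^k/\mu^k$, $k\ge K$, with weights $\alpha\mu^{k-K}$. Convexity of the reciprocal now yields

$$\sum_{j\in J}\frac{\mu^Ke_j^0}{e_j^K}\le t+\omega. \tag{6}$$

This proves the lower bound.

Next let $\nu_j^k=e_j^k/s_j^k$. By (4) with $y=y^0$, we have $\sum_j\nu_j^k\le t+\omega$. Also,

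$$\nu_j^k=\frac{\alpha}{1-e_j^{k+1}/e_j^k}.$$

The function $u\mapsto\alpha/(1-\exp u)$ is convex for $u<0$. Bound it below by its tangent at $u=\ln p$, where $p\in(0,1)$, and sum over $k$. We obtain

$$
\sum_{k<K}\nu_j^k\ge\frac{K\alpha}{1-p}+\frac{\alpha p}{(1-p)^2}\ln\frac{e_j^K}{p^Ke_j^0}. \tag{7}
$$

Apply (7) with $p=q$ to one objective $j$, and with $p=\mu$ to the others. The terms linear in $K$ add up to $K(t+\omega)$. Hence

$$
(1+\omega)(\mu+\omega)\ln\frac{e_j^K}{q^Ke_j^0}
\le\mu\sum_{i\in J\setminus\{j\}}\ln\frac{\mu^Ke_i^0}{e_i^K}
\le\mu(1+\omega),
$$

where the last step uses $\ln x\le x-1$ and (6). The logarithm on the left is therefore less than $1$, which gives the upper bound. ∎

We now turn to the orders at the limit. The idea is that an objective of positive order must converge slowly, and (3) limits the total slowdown by the number of active constraints. Define

$$\varphi(d)=\frac{1-\mu}{1-\mu^{1/2^d}}-1=\sum_{h=1}^{2^d-1}\mu^{h/2^d}.$$

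Then $\varphi(0)=0$ and $\varphi(1)=\sqrt\mu$. The arithmetic–geometric mean inequality gives $\varphi(d)\ge(2^d-1)\sqrt\mu$.

**Theorem 2.** *The centers in (1) converge to an efficient point $x^*$. Let $m_*$ be the number of constraints active at $x^*$, and let $d_1,\dots,d_t$ be the orders of the objectives there. Either $x^*$ is properly efficient, or*

$$l\sum_{j\in J}\varphi(d_j)<m_*. \tag{8}$$

*Proof.* Use the origin and notation of Lemma 1 at $\rho^*$. Put $L=L_{D+1}$, and $p_i=\mu^{1/2^{d_i}}$ for $i\in A$. By Theorem 1, $\rho^k\ge\rho^\varepsilon$ for $\varepsilon=c\mu^k$. Apply (4), using Lemma 1c) for $i\in A$ and the point $y=0$ for $i\notin A$. This gives

$$s_i^k\ge c\,p_i^k\quad(i\in A),\qquad s_i^k\ge c\quad(i\notin A). \tag{9}$$

*Convergence.* The functions indexed by $A$ are invariant under translation by $L$. Together with Lemma 1b), this shows that

$$S(\rho^*)=\{x\in L:f_i(x)\le0,\ i\notin A\}.$$

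Any accumulation point of $(x^k)$ lies in this set. By (9), it satisfies the inequalities outside $A$ strictly. Multiplying the center equation by vectors of $L$ and passing to the limit shows that it minimizes $-\sum_{i\notin A}\ln(-f_i)$ on $L$. This minimizer is unique because $S(\rho^*)$ is bounded. Hence $x^k$ converges, and $m_*=|A\setminus J|$.

*A summed estimate.* Let $y^k$ now denote the orthogonal projection of $x^k$ on $L$. By Theorem 1 and Lemma 1b), $\|y^k-x^k\|$ is bounded by a geometric sequence tending to zero. For $i\in A$ we have $f_i(y^k)=\rho_i^*$ and $Q_iy^k=0$. For $i\notin A$, the corresponding term of (3) at $y=y^k$ is $1+O(\|y^k-x^k\|)$, by (9). So (3) becomes

$$
l\sum_{j\in J}\nu_j^k+\sum_{i\in A}w_i\theta_i^k=lt+m_*+O(\|y^k-x^k\|),
\qquad
\theta_i^k=\frac{(x^k)^TQ_ix^k}{2s_i^k}\ge0 .
$$

Sum over $k<K$, and apply (7) to objective $j$ with $p=p_j$. The result is

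$$
K\Big(l\sum_{j\in J}\varphi(d_j)-m_*\Big)
+l\sum_{j\in J}\frac{\alpha p_j}{(1-p_j)^2}\ln\frac{e_j^K}{p_j^Ke_j^0}
+\sum_{k<K}\sum_{i\in A}w_i\theta_i^k\le C. \tag{10}
$$

Each logarithm is bounded below, by (5) and (9). Suppose that (8) fails. Then the first term of (10) is nonnegative. So each logarithm is also bounded above, and the last sum converges. In particular,

$$s_j^k\le Cp_j^k\quad(j\in J),\qquad\theta_i^k\to0\quad(i\in A). \tag{11}$$

*Excluding positive orders.* Still supposing that (8) fails, let some objective $j$ have order $d_j=r+1\ge1$. Multiply the center equation by $z_r$. The indices with $d_i<r$ contribute zero, and those outside $A$ contribute $O(1)$. Thus

$$
\sum_{d_i>r}w_i\frac{-v_i^Tz_r}{s_i^k}=\sum_{d_i\ge r}w_i\frac{z_r^TQ_ix^k}{s_i^k}+O(1). \tag{12}
$$

All terms on the left are positive. By (11), the term with $i=j$ is at least $c\,p_j^{-k}$. On the right we have $p_i\ge p_j^2$, so the Cauchy–Schwarz inequality, (9) and (11) give

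$$\frac{|z_r^TQ_ix^k|}{s_i^k}\le C\sqrt{\frac{\theta_i^k}{s_i^k}}=o(p_j^{-k}).$$

This contradicts (12). Hence, when (8) fails, all objectives have order zero. ∎

**Corollary 1.** *The limit of (1) is properly efficient if $l\sqrt\mu\ge m_*$, and in particular if $l\sqrt\mu\ge m$. For arbitrary $l$ and $\mu$,*

$$\sum_{j\in J}(2^{d_j}-1)<\frac{m}{l\sqrt\mu}.$$

Thus $m/(l\sqrt\mu)$ bounds both the orders and the number of objectives with unbounded trade-offs, whatever $n$ and $t$ are. By contrast, an arbitrary efficient point can have an objective of order $t-1$, as the next construction shows.

**Theorem 3.** *Let $d\ge1$, and let $t_0,\dots,t_d$ and $m_1,\dots,m_d$ be positive integers. Put $m_0=0$ and $q_r=(m_r+\mu l)/(m_r+l)$. Suppose that*

$$q_{r+1}^2>q_r\qquad(0\le r<d). \tag{13}$$

*Then there are a convex quadratic problem on a polytope and an efficient point with $\sum_rt_rm_r$ active constraints and exactly $t_r$ objectives of order $r$, for $0\le r\le d$, such that (1) converges to this point for a nonempty open set of $\rho^0$.*

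*Proof.* Split $J$ into sets $J_0,\dots,J_d$ with $|J_r|=t_r$. The variables are $y_0,\dots,y_{d-1}\in[-1,1]$ and, for each $j\in J_r$ with $r\ge1$, a vector $\xi_j\in\Re^{m_r}$. We require $\xi_j\ge0$ and $\zeta_j\le1$, where $\zeta_j$ is the sum of the coordinates of $\xi_j$. So $S$ is a product of intervals and simplices, with no redundant inequality. With the conventions $y_{-1}=y_d=0$, and $\zeta_j=0$ for $j\in J_0$, let

$$f_j=y_r^2-y_{r-1}+\zeta_j\qquad(j\in J_r).$$

If all $f_j\le\varepsilon$, then $y_r^2\le\varepsilon+y_{r-1}$, so $|y_r|=O(\varepsilon^{1/2^{r+1}})$. Hence $S(0)=\{0\}$, the origin is efficient, and $d_j\le r$ on $J_r$. The point with $y_h=\varepsilon^{1/2^{h+1}}$ for $0\le h<r$ and all other variables zero shows that $d_j=r$. The active constraints are the inequalities $\xi_j\ge0$.

Let $R_r=\min_{j\in J_r}\rho_j$, and consider the nonempty open set

$$\Omega=\{\rho:\ 0<\rho_j<\eta\ \ (j\in J),\quad R_r<\eta R_{r+1}^2\ \ (r<d)\}.$$

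We show that $\Omega$ is invariant under (1) when $\eta>0$ is small. The constants below are independent of $\eta$ and of $\rho\in\Omega$.

Let $s_j$ be the slacks at the center of $S(\rho)$, and put $\Lambda_r=\sum_{j\in J_r}1/s_j$. The center equations give

$$
\frac{m_r}{\zeta_j}=\frac l{s_j}+\frac1{1-\zeta_j}\quad(j\in J_r,\ r\ge1),
\qquad
2y_r\Big(l\Lambda_r+\frac1{1-y_r^2}\Big)=l\Lambda_{r+1}\quad(0\le r<d). \tag{14}
$$

In particular, $0<y_r\le\Lambda_{r+1}/(2\Lambda_r)$ for $0\le r<d$. For $j\in J_r$ put

$$B_j=s_j+\zeta_j=\rho_j-y_r^2+y_{r-1}>0.$$

First, $y_{r-1}\le R_r$ for all $r$. This holds for $r=0$, and if it holds for some $r<d$, then

$$y_r^2<R_r+y_{r-1}\le2R_r<2\eta R_{r+1}^2\le R_{r+1}^2.$$

Consequently $B_j\le2\rho_j<2\eta$ and $\Lambda_r\ge1/(2R_r)$. The first equation in (14) now gives

$$s_j=\frac{l}{l+m_r}\,B_j\,(1+O(\eta))\qquad(j\in J_r), \tag{15}$$

which is also true for $r=0$.

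Next we prove $y_r^2=O(\eta R_r)$ by downward induction. It is trivial for $r=d$. If it holds for $r+1$, then $B_j\ge R_{r+1}/2$ on $J_{r+1}$, and (15) gives $\Lambda_{r+1}=O(1/R_{r+1})$. Hence $y_r=O(R_r/R_{r+1})$. By the definition of $\Omega$, this implies both

$$y_r^2=O(\eta R_r)\qquad\text{and}\qquad y_r=O(\eta R_{r+1}).$$

Therefore $B_j=\rho_j(1+O(\eta))$, and the new bounds are

$$\rho_j-\alpha s_j=(q_r+O(\eta))\,\rho_j\qquad(j\in J_r).$$

Since $0<q_r<1$ and (13) holds, for small $\eta$ the set $\Omega$ is invariant and $\rho^k\to0$. As $S(0)=\{0\}$, we get $x^k\to0$. ∎

**Corollary 2.** *Let $\mu\in(0,1)$.*

a) *For every $l>0$ and every integer $m_*>l\sqrt\mu$, there is a two-objective problem on a polytope with $m_*+3$ facets for which (1) converges, from an open set of bounds, to an improperly efficient point with $m_*$ active constraints.*

b) *Let $d_1,\dots,d_t$ be integers whose set of values is $\{0,\dots,d\}$, with $d\ge1$, and let $\sigma>\sum_j\varphi(d_j)$. For all sufficiently large $l$, these are the orders of the limit of (1) for some problem on a polytope and some starting bounds, with $m_*\le\sigma l$.*

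*Proof.* For a), take $d=t_0=t_1=1$ and $m_1=m_*$. Condition (13) reads $m_*+\mu l>\sqrt\mu\,(m_*+l)$, which is equivalent to $m_*>l\sqrt\mu$.

For b), let $t_r$ count the $d_j$ equal to $r$. Put $\bar q_0=\mu$ and $\bar q_{r+1}=\sqrt{\bar q_r}+\epsilon$, with $\epsilon>0$ small. Define $\omega_r=\alpha/(1-\bar q_r)-1$. Since $\omega_r\to\varphi(r)$ as $\epsilon\to0$, we may fix $\epsilon$ so that $\sum_rt_r\omega_r<\sigma$. Take $m_r=\lceil l\omega_r\rceil$. For large $l$, (13) holds and $\sum_rt_rm_r\le\sigma l$. ∎

Part a) shows that the threshold $l\sqrt\mu\ge m_*$ is exact. By Lemma 1d), part b) covers every list of orders that an improper point can have under affine constraints. For each such list, (8) is asymptotically sharp as $l\to\infty$.

In a), the choice $l=m+t$ allowed in [14] equals $m_*+5$. It therefore admits an improper limit as soon as $m_*>5\sqrt\mu/(1-\sqrt\mu)$. For $\mu=1/2$, a polytope with $16$ facets suffices.

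## 4. Applications

The strict form of the sufficient condition extends beyond quadratic data.

**Theorem 4.** *Let the $f_i$ be convex with locally Lipschitz gradients, and keep the other assumptions of Section 2. Let $x^k$ be any minimizer in (1). If $l\sqrt\mu>m$, then $\rho^k$ converges to a properly efficient value.*

*Proof.* The inequalities (4) follow from convexity and the center equation, so Theorem 1 remains valid. The hypothesis is equivalent to $q<\sqrt\mu$.

Let $x^*\in S(\rho^*)$. Suppose that $\nabla f_i(x^*)^Tz\le0$ for all objectives and all active constraints, with strict inequality for some objective $j$. Let $u$ be the midpoint of $x^*+\gamma\varepsilon(\hat x-x^*)$ and $x^*+\gamma'\sqrt\varepsilon\,z$. For these indices and small $\varepsilon$,

$$2(f_i(u)-\rho_i^*)\le\gamma\varepsilon\,(f_i(\hat x)-\rho_i^*)+\gamma'\sqrt\varepsilon\,\nabla f_i(x^*)^Tz+C\gamma'^2\varepsilon .$$

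Choose first $\gamma>0$ and then $\gamma'>0$ small. For small $\varepsilon$ we get $u\in S(\rho^\varepsilon)$ and $\rho_j^\varepsilon-f_j(u)\ge c\sqrt\varepsilon$. Taking $\varepsilon$ to be a small multiple of $\mu^k$, we deduce from (4) and (5) that $e_j^k\ge c\mu^{k/2}$. This contradicts $e_j^k\le3q^ke_j^0$.

So no such $z$ exists. Apply Farkas' lemma to each objective and add the resulting relations. This gives Kuhn–Tucker multipliers at $x^*$ that are positive on all objectives. Hence $x^*$ minimizes a positive combination of the objectives over $S$, and such a point is properly efficient [7]. ∎

We return to quadratic data and drop the requirement of exact centers. As in [14], proximity is measured by $\delta(x,\rho)=(g^TH^{-1}g)^{1/2}$, where $g$ and $H$ are the gradient and Hessian of $P_l(\cdot,\rho)$ at $x$. For $l\ge1$ this barrier is self-concordant. If $\delta<1$, a full Newton step therefore stays strictly feasible and gives a proximity of at most $(\delta/(1-\delta))^2$; see [12].

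> **algorithm** Short-step multiobjective centers
>
> Choose $l\ge64m$ and $\mu=1-1/(9\sqrt m)$.
>
> Take a strictly feasible $x^0$ with $\delta(x^0,\rho^0)\le1/9$.
>
> **for** $k=0,1,\dots$
>
> $\qquad\rho^{k+1}=\mu\rho^k+(1-\mu)F(x^k)$
>
> $\qquad$Obtain $x^{k+1}$ by one full Newton step for $P_l(\cdot,\rho^{k+1})$ from $x^k$.
>
> **end**

*Table 1. One Newton step per shift.*

**Theorem 5.** *Under the assumptions of Section 2, the algorithm in Table 1 is well defined, and there is a properly efficient value $\rho^*$ with*

$$|f_j(x^k)-\rho_j^*|\le\exp\Big(-\frac{k}{13\sqrt m}\Big)\,(\rho_j^0-f_j(x^0))\qquad(j\in J,\ k\ge0).$$

*Proof.* Proximity is maintained by the usual short-step argument [13, 10]. Suppose that $\delta(x^k,\rho^k)\le1/9$. Let $g_S$ be the part of $g$ due to the constraints. By the Cauchy–Schwarz inequality, $g_S^TH^{-1}g_S\le m$. The shift multiplies all objective slacks by $\mu$. So the new gradient is $(g-\alpha g_S)/\mu$, and the new Hessian satisfies $H^+\succeq H$. Hence

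$$\delta(x^k,\rho^{k+1})\le\frac{1/9+\alpha\sqrt m}{\mu}\le\frac14,$$

and the Newton step $u$ restores $\delta\le1/9$.

For an objective $j$, put $\beta=\nabla f_j(x^k)^Tu/(\mu s_j^k)$ and $\theta=u^TQ_ju/(2\mu s_j^k)$. Then $s_j^{k+1}=\mu s_j^k(1-\beta-\theta)$. From $u^TH^+u\le1/16$ we get

$$\beta^2+2\theta\le\gamma^2,\qquad\gamma=\frac1{4\sqrt l}\le\frac{9\alpha}{32}\le\frac1{32}.$$

Thus $-\gamma\le\beta+\theta\le\beta+(\gamma^2-\beta^2)/2\le\gamma$, and

$$p_-:=\mu(1-\gamma)\le\frac{s_j^{k+1}}{s_j^k}\le p_+:=\mu(1+\gamma).$$

These factors satisfy

$$p_+\le1-\frac{23\alpha}{32}\le1-\frac1{13\sqrt m},\qquad
\ln\frac{p_+^2}{p_-}\le-\alpha+2\gamma+\frac\gamma{1-\gamma}<0 .$$

So $\rho^k$ has a limit $\rho^*$, and (5) gives $\alpha s_j^k\le e_j^k\le2s_j^k$. The stated estimate follows from $f_j(x^k)-\rho_j^*=e_j^k-s_j^k$.

We next need a substitute for (4). For $y\in S(\rho^k)$ put

$$h=y-x^k,\qquad b_i=1-\frac{\nabla f_i(x^k)^Th}{s_i^k},\qquad B=\sum_iw_ib_i,\qquad W=lt+m.$$

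Feasibility of $y$ gives $0\le h^TQ_ih/s_i^k\le2b_i$. Since $w_i\ge1$,

$$h^THh\le\sum_iw_i(1+b_i^2)\le(W+B)^2.$$

Therefore $B=W-g^Th\le W+(W+B)/9$, that is, $B\le5W/4$. It follows that

$$\rho_j^k-f_j(y)\le b_js_j^k\le2t\,s_j^k\qquad(j\in J).$$

As in Theorem 1, this shows that $\rho^*$ is an efficient value. Since all gaps are at least $c\,p_-^k$, it also gives

$$\Gamma_j(c\,p_-^k)\le2t\,s_j^k=O(p_+^k)=o(p_-^{k/2}).$$

By Lemma 1c), all objectives have order zero. ∎

## 5. Conclusions

In the multiobjective method of centers, the number of repetitions of the objective inequalities determines which kinds of efficient points can be reached. For convex quadratic data and exact centers, $l\sqrt\mu\ge m_*$ is the exact condition that guarantees proper efficiency. Below this threshold, inequality (8) limits how degenerate the trade-offs can be. For approximate centers we have proved only a sufficient condition, and we do not claim that the constant $64$ is the best possible.
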